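# The Precision of Asynchronous Iterations When Numbers Are Read One Word at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous iterations are considered in which each component, a number in $[0,1]$, is stored in $m$ words taking $q$ values each, and a process may obtain the words of one number from different iterates. The representation of numbers is arbitrary, provided that the stored words depend only on the value written. For operators having a contracting matrix with row sums at most $\rho$, where $3/4\le\rho<1$, the largest number of bits of the fixed point that a representation can guarantee is shown to lie between
$$m\log_2\bigl(1+q(1-\rho)/40\bigr)-1\quad\text{and}\quad m\log_2\bigl(1+800\,q(1-\rho)\bigr)+9 .$$
Thus, when $q(1-\rho)\ge1$, the loss is $\log_2\frac1{1-\rho}+O(1)$ bits per word, whereas with indivisible access it is incurred only once per number.

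The first bound is attained by an explicit representation which needs no locks, version numbers or repeated reads. The second already holds for non-negative linear operators and bounded delays. Sharper constants are derived for fixed $q$ and large $m$, and a weaker bound is proved for writers with a finite memory.

## 1 - Introduction

This paper is concerned with the accuracy to which unsynchronized processes can solve a system
$$x=F(x),\tag{1.1}$$
when a component of $x$ does not fit in one word of memory.

In [5], Chazan and Miranker gave a condition for the convergence of chaotic relaxation on linear systems. In [2], Baudet proved that every asynchronous iteration corresponding to a contracting operator converges, even with unbounded delays. Later work allows for rounding errors [8] and for inconsistent reads of the vector in randomized methods [1]. In all these models, a single component is read as a whole.

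The machine used in [2] did not satisfy this assumption. On C.mmp a floating point number occupied two words, and no instruction read or wrote both together. Baudet observed [2, section 7.1] that his Purely Asynchronous method could therefore rely on only 8 bits of the mantissa. We ask how much of this loss is due to the format of the numbers, and how much is unavoidable.

Exact solutions to the problem of concurrent reading and writing are costly in one way or another. In [7], Lamport lets a reader repeat its read, possibly forever. In [9], Peterson has the readers signal to the writer, which keeps a buffer for each of them. For readers that never write, Wei [10] showed that a regular register with $M$ values requires $(M-1)/(q-1)$ words of $q$ values, in agreement with the construction of Chaudhuri and Welch [4]. This is exponential in the number of bits stored.

The closest earlier work known to us comes from circuit design. In [3], Bund, Lenzen and Medina study binary codes in which any mixture of the codewords of $k+1$ consecutive integers decodes to one of these integers. They combine a Gray code with a unary code, and they prove that $m$ bits can represent at most $2^{m-k}(k+1)$ integers in this way. An iteration has a different requirement. Its error passes through all scales, so intervals of every length matter, but a decoded value may miss an interval by a small fraction of its length. We show that the redundancy must then be paid repeatedly, and we determine its amount.

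Section 2 defines the iterations and states the main result. Section 3 relates the accuracy of an iteration to a property of the representation. A representation is constructed in section 4, and the lower bound on the error is proved in section 5. Section 6 sharpens the constants for short words. Writers with memory are considered in section 7, and the last section lists what remains open.

## 2 - The class of torn iterations

Logarithms are to the base 2, and $\|\cdot\|$ is the maximum norm. For a vector $x$, $|x|$ is the vector of the absolute values of its components. Intervals are closed and may be single points, and $|I|$ is the length of $I$. We fix integers $m\ge1$ and $q\ge2$, and call the elements of $\Sigma=\{0,\dots,q-1\}$ *symbols*.

### 2.1 - Definition of torn iterations

**Definition 1:**

A *representation* is a pair $R=(E,D)$ of arbitrary maps
$$E=(e_1,\dots,e_m):[0,1]\to\Sigma^m,\qquad D:\Sigma^m\to[0,1].$$
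The symbol $e_r(z)$ is stored in the $r$-th word when $z$ is written, and a process which has read the words $w$ uses the value $D(w)$. ∎

**Definition 2:**

Let $F=(f_1,\dots,f_n)$ map $[0,1]^n$ into itself. A *torn iteration* corresponding to $F$ and $R$ starts with a vector $x(0)$ in $[0,1]^n$ and is defined, for $j\ge1$, by
$$x_i(j)=\begin{cases}x_i(j-1)&\text{if } i\notin J_j,\\ f_i(y(j))&\text{if } i\in J_j,\end{cases}$$
where
$$y_l(j)=D\bigl(e_1(x_l(s_l^1(j))),\dots,e_m(x_l(s_l^m(j)))\bigr).$$
The non-empty sets $J_j\subset\{1,\dots,n\}$ and the integers $s_l^r(j)$ must satisfy:

(a) $0\le s_l^r(j)\le j-1$,

(b) $s_l^r(j)\to\infty$ as $j\to\infty$,

(c) every $i$ belongs to infinitely many $J_j$. ∎

This has the form of an asynchronous iteration with memory [2, definition 4], in which each word has its own delay. It covers both a read interrupted by writes and a read of a partly written number. The convergence theorems of [2] do not apply, because encoding is discontinuous.

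### 2.2 - The attainable precision

As in [2], a non-negative matrix $A$ with spectral radius less than 1 is a *contracting matrix* for $F$ if $|F(x)-F(y)|\le A|x-y|$ for all $x,y$. Let $\mathcal F_\rho$ be the class of operators from $[0,1]^n$ into itself, for any $n$, which have a contracting matrix with row sums at most $\rho$. Each has a unique fixed point $\xi$. Throughout the paper,
$$3/4\le\rho<1,\qquad \gamma=(1-\rho)/\rho ,$$
so that $\gamma\le1/3$ and $1+\gamma=1/\rho$.

**Definition 3:**

The *error* $\delta(R,\rho)$ is the supremum of $\limsup_j\|x(j)-\xi\|$ over all $F$ in $\mathcal F_\rho$ and all torn iterations corresponding to $F$ and $R$. The *attainable precision* is
$$P(m,q,\rho)=\sup_R\ \log\frac1{\delta(R,\rho)} .\qquad∎$$

Our main result, obtained from corollary 2 and theorem 4, is that for all $m$, $q$ and $\rho$ as above,
$$m\log\bigl(1+q(1-\rho)/40\bigr)-1\ \le\ P(m,q,\rho)\ \le\ m\log\bigl(1+800\,q(1-\rho)\bigr)+9 .\tag{2.1}$$

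A number accessed indivisibly behaves as one word with $q^m$ symbols. If $q(1-\rho)\ge1$, then (2.1) gives
$$P(1,q^m,\rho)=m\log q-\log\tfrac1{1-\rho}+O(1),$$
$$P(m,q,\rho)=m\log q-m\log\tfrac1{1-\rho}+O(m),$$
with absolute constants. If $q(1-\rho)\le1$, it shows that, at high precision, each bit costs of the order of $1/(q(1-\rho))$ words.

## 3 - Convergence theorem and its converse

For an interval $I\subset[0,1]$, let
$$B(I)=e_1(I)\times\dots\times e_m(I).$$
This is the set of all that can be read from a component whose values stay in $I$.

**Definition 4:**

A representation has *overshoot* $(\alpha,\eta)$ on an interval $W$ if, for every interval $I\subset W$ and every $w\in B(I)$, the distance from $D(w)$ to $I$ is at most $\alpha|I|+\eta$. When $W$ is not mentioned, $W=[0,1]$. ∎

### 3.1 - A sufficient condition

We divide an iteration into stages as in [2, section 4]. Let $j_0=0$. Given $j_p$, let $k_p$ be the least index such that all $s_l^r(j)\ge j_p$ for $j\ge k_p$. Let $j_{p+1}$ be the least $j\ge k_p$ such that $J_{k_p}\cup\dots\cup J_j=\{1,\dots,n\}$. These indices exist by conditions (b) and (c).

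**Theorem 1:**

Let $R$ have overshoot $(\alpha,\eta)$, and let $F$ map $[0,1]^n$ into itself with contracting matrix $A$. Assume that $Av\le\omega v$, where all $v_i\ge1$, and that $\theta=(1+2\alpha)\omega<1$. Then every torn iteration satisfies
$$|x(j)-\xi|\le\Bigl(\theta^p+\frac{2\omega\eta}{1-\theta}\Bigr)v\quad\text{for } j\ge j_p .\tag{3.1}$$
In particular, if $2\alpha<\gamma$, then
$$\delta(R,\rho)\le\frac{2\eta}{\gamma-2\alpha}.\tag{3.2}$$

**Proof:**

We follow the induction of [2], applied to lengths of intervals. Set $h_0=1$ and $h_{p+1}=\theta h_p+2\omega\eta$. We claim that, for each $p$ and $i$, some interval $I_i\subset[0,1]$ of length at most $h_pv_i$ contains $\xi_i$ and all $x_i(j)$ with $j\ge j_p$. For $p=0$, take $[0,1]$.

Assume the claim for $p$. Extend $I_l$ by $\alpha|I_l|+\eta$ at each end, and intersect with $[0,1]$. The resulting interval $Y_l$ contains $\xi_l$ and all $y_l(j)$ with $j\ge k_p$, and
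$$|Y_l|\le\bigl((1+2\alpha)h_p+2\eta\bigr)v_l .$$
Hence $f_i(Y_1\times\dots\times Y_n)$ is an interval containing $\xi_i$, of length at most $\sum_l a_{il}|Y_l|\le h_{p+1}v_i$. It contains $x_i(j)$ for $j\ge j_{p+1}$, which proves the claim.

Solving the recurrence for $h_p$ gives (3.1). For (3.2), take $v_i=1$ and $\omega=\rho$, so that $1-\theta=\rho(\gamma-2\alpha)$. ∎

### 3.2 - A necessary condition

By (3.2), overshoot $(\gamma/4,\gamma\delta/4)$ guarantees an error of at most $\delta$. Apart from constants, this condition is also necessary on the interval
$$U=[1/3,\,2/3].$$

**Theorem 2:**

If $\delta(R,\rho)<\delta\le1/16$, then $R$ has overshoot $(\gamma,3\gamma\delta)$ on $U$.

**Proof:**

Write $c(z)=D(E(z))$. We first show that
$$|c(z)-z|<\gamma\delta\quad\text{for }\delta\le z\le1-\delta .\tag{3.3}$$
Suppose that $e=c(z)-z\ge\gamma\delta$. Take $n=1$, $\xi=z-\delta$ and
$$f(x)=\xi+\frac{\delta}{\delta+e}(x-\xi).$$
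The slope is at most $1/(1+\gamma)=\rho$, so $f\in\mathcal F_\rho$. Since $f(c(z))=z$, an iteration started at $z$ stays there, with error $\delta$. This is a contradiction. The case $c(z)-z\le-\gamma\delta$ is symmetric.

Now let $I\subset U$ and $w\in B(I)$, say $w_r=e_r(z^r)$ with $z^r\in I$. Set
$$a=\min I-2\delta,\qquad b=\max I,\qquad h=b-a .$$
By the symmetry $x\mapsto1-x$, it suffices to obtain a contradiction from
$$D(w)>b+\gamma(|I|+3\delta)=b+\gamma(h+\delta).\tag{3.4}$$
The right side is at most $121/144$, while $c(7/8)>123/144$ by (3.3). Also $c(a)<a+\gamma\delta$. Therefore both
$$d=D(w)-c(a)\quad\text{and}\quad d'=c(7/8)-c(a)$$
exceed $(1+\gamma)h=h/\rho$.

Let $Z$ be the list $a,z^1,\dots,z^m,b$. For $z$ in $Z$, the numbers $(z-a)/d$ and $(z-a)/d'$ lie in $[0,\rho)$. Arrange their distinct values, together with $\rho$, as $0=\lambda_0<\dots<\lambda_N=\rho$, and define
$$\varphi(y_1,\dots,y_N)=a+\sum_{l=1}^N(\lambda_l-\lambda_{l-1})(y_l-c(a)).$$
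The coefficients are positive with sum $\rho$. The constant term is $(1-\rho)\zeta$, where $\zeta=a+(a-c(a))/\gamma$ lies in $[0,1]$ by (3.3). Thus $\varphi$ maps $[0,1]^N$ into $[0,1]$.

Take two groups of $N$ components, and let $F$ compute every component of each group by applying $\varphi$ to the other group. Then $F\in\mathcal F_\rho$. Start with the first group equal to $a$ and the second equal to $7/8$, and update one whole group at each step, as follows.

1. Update the second group. It reads $c(a)$ in every argument and becomes $a$.

2. Make the first group run through $Z$. To produce $z$, choose $l$ with $\lambda_l=(z-a)/d'$. Read the first $l$ arguments from $x(0)$ and the others from $x(1)$. The result is $a+\lambda_ld'=z$.

3. When a group has just run through $Z$, each of its components can be read from that run either as $w$ or as $E(a)$. The other group then produces $z$ by reading the first $l$ arguments as $w$ and the rest as $E(a)$, where $\lambda_l=(z-a)/d$. Let it run through $Z$ in this way, and alternate forever.

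Conditions (a), (b) and (c) hold, and every component takes both values $a$ and $b$ infinitely often. As $b-a\ge2\delta$, the error is at least $\delta$, a contradiction. ∎

The proof uses only operators $F(x)=Ax+x^0$ with $A\ge0$ and $n\le4m+6$, and delays of at most $2m+3$ steps. The theorem, and the lower bounds derived from it, remain true if the error is defined over these iterations alone. Prescribing the order in which the words are read does not help, since $z^1,\dots,z^m$ may be listed in that order.

We say that the word $r$ *separates* two intervals $I$ and $H$ if $e_r(I)\cap e_r(H)=\emptyset$.

**Corollary 1:**

Under the assumption of theorem 2, any intervals $I,H\subset U$ at distance greater than $\gamma(|I|+|H|+6\delta)$ are separated by some word.

**Proof:**

Otherwise some $w$ lies in $B(I)\cap B(H)$, and $D(w)$ cannot be close enough to both intervals. ∎

### 3.3 - An example

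Let $q\ge9$, and let $e_r(z)$ be the $r$-th digit of $z$ in base $q$. Choose $i/q$ and $(i+1)/q$ in the interior of $U$. For small $\varepsilon>0$, no word separates $[i/q-\varepsilon,\,i/q]$ from the point $(i+1)/q-\varepsilon$. By corollary 1, for any $D$ and any $m$,
$$\delta(R,\rho)\ge\min\{1/16,\ 1/(6\gamma q)\}.$$
The first digit alone, decoded to the midpoint of its range, has overshoot $(0,1/(2q))$, and hence error at most $1/(\gamma q)$. Baudet's caution is thus justified for positional notation: all the other words together add only a bounded number of bits.

## 4 - A representation with small overshoot

Let $t,g\ge1$, $\beta\ge2$ and $L\ge0$ be integers, and set
$$Q=g(q-1)+1,\qquad u_l=1/(Q\beta^l).$$
For $0\le l\le L$, divide $[0,1]$ into *cells of level* $l$, of length $u_l$. A boundary between two cells belongs to the one on its right. The only cell of level $-1$ is $[0,1]$.

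Let $\nu_l(z)$ count the boundaries between cells of level $l$ which are at most $z$ and are not boundaries of level $l-1$. We assign $g$ words to level $l$, containing
$$k_{l,i}(z)\bmod q,\qquad\text{where}\quad k_{l,i}(z)=\Bigl\lfloor\frac{\nu_l(z)+i}{g}\Bigr\rfloor,\quad 0\le i<g .\tag{4.1}$$
This defines $E$, with $m=g(L+1)$. For $q=2$, each level is a cyclic unary (Johnson) counter. The code of [3] has such a counter at its finest level only.

The functions $k_{l,i}$ are non-decreasing, and $\sum_i k_{l,i}=\nu_l$. Moreover:

(∗) On a set where $\nu_l$ varies by at most $g(q-1)$, each $k_{l,i}$ varies by at most $q-1$, and so is determined by its residue modulo $q$.

For $l=0$, this applies to all of $[0,1]$.

**Theorem 3:**

If $g(q-1)\ge(t+1)(\beta-1)$, there is a map $D$ for which (4.1) has overshoot $(1/t,\,u_L/2)$. If $g(q-1)\ge(2t+1)(\beta-1)$, such a map can be evaluated with $O(m)$ arithmetic operations on integers.

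**Proof:**

Let $I$ lie to the left of $H$, at a distance $d>(|I|+|H|)/t+u_L$. We show that some word separates them.

Since $d>u_L$, there is a least level $l\ge0$ at which $\max I$ and $\min H$ lie in different cells, and then $\nu_l(\max I)<\nu_l(\min H)$. If $l\ge1$, we have $d\le u_{l-1}$, so the smallest interval containing $I$ and $H$ is shorter than $(t+1)u_{l-1}$. On this interval $\nu_l$ varies by at most $(t+1)(\beta-1)$. Hence (∗) applies to it, whether or not $l=0$. For some $i$ we have $k_{l,i}(\max I)<k_{l,i}(\min H)$, and the corresponding word separates $I$ and $H$.

Now fix $w$, and extend every interval $I$ with $w\in B(I)$ by $|I|/t+u_L/2$ at each end. Any two extended intervals meet, by what precedes, and each meets $[0,1]$. Compact intervals which meet pairwise have a common point. Taking such a point of $[0,1]$ as $D(w)$ proves the first statement.

For the second statement, we select nested cells $C_{-1}\supset C_0\supset\dots\supset C_L$, one of each level, and return the midpoint of $C_L$. Given $C_{l-1}$, let $W_l$ be its union with the $t$ cells of the same level on each side, as far as these exist. By assumption, (∗) applies to $W_l$. Lift the $i$-th word of level $l$ to the integer with that residue among the $q$ integers starting at $\min_{W_l}k_{l,i}$. Let $\nu$ be the sum of these $g$ integers. Among the cells of level $l$ in $C_{l-1}$, on which $\nu_l$ takes consecutive values, let $C_l$ be the one where $\nu_l$ is nearest to $\nu$. This takes $O(g)$ operations per level.

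Let $w\in B(I)$. We claim that, if $I$ meets $C_{l-1}$ and $I\subset W_l$, then $I$ meets $C_l$. Indeed, the $i$-th lifted word is a value of $k_{l,i}$ on $I$, so
$$\nu_l(\min I)\le\nu\le\nu_l(\max I).$$
If $C_l$ lay entirely to the right of $I$, then $\max I$ would belong to an earlier cell of $C_{l-1}$, where $\nu_l$ is nearer to $\nu$. The left side is excluded in the same way.

In particular, $I$ meets $C_0$. Let $l$ be the largest level for which $I$ meets $C_l$. If $l=L$, then $D(w)$ is within $u_L/2$ of $I$. Otherwise the claim shows that $I\not\subset W_{l+1}$, so $|I|\ge tu_l$. Since $D(w)\in C_l$, it is within $u_l\le|I|/t$ of $I$. ∎

**Corollary 2:**

For all $m\ge1$, $q\ge2$ and $3/4\le\rho<1$,
$$P(m,q,\rho)\ge m\log\bigl(1+q(1-\rho)/40\bigr)-1 .$$

**Proof:**

Let $\mu=q(1-\rho)$ and $t=\lceil4/\gamma\rceil$, so that $2t+1<8/(1-\rho)$. We use the second statement of theorem 3. By (3.2), the error is at most $2u_L/\gamma$.

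If $\mu\ge8$, take $g=1$, $L=m-1$ and $\beta=\lceil q/(2t+1)\rceil$. Then $\beta\ge\max\{2,\mu/8\}\ge1+\mu/16$, and the error is at most
$$2/(\mu\beta^{m-1})\le(1+\mu/16)^{-m}.$$

If $\mu<8$, take $\beta=2$ and $g=\lceil(2t+1)/(q-1)\rceil$. Then $g\le1+16/\mu\le24/\mu$ and $Q\ge8/\gamma$. For $m\ge g$, take $L=\lfloor m/g\rfloor-1$ and leave any remaining words unused. The error is at most $2^{-L-2}\le2^{-m/g}$. For $m<g$, use $P\ge0$. In both cases $P\ge m\mu/24-1$, and $\mu/24\ge\log(1+\mu/40)$. ∎

With this choice of $t$, the factor in (3.1) satisfies $\theta\le(1+\rho)/2$. For $\rho$ near 1, the guaranteed rate of convergence per stage, down to the final error, is therefore about half of that in [2]. A larger $t$ brings it as close to that rate as desired.

## 5 - A lower bound for all representations

We use the two kinds of counting found in [3, section 4]: separation forces new symbols to appear, and disjoint product sets must fit in the available space. The difficulty here is that a word may play different roles at different places and scales. We follow a nested sequence of intervals, chosen so that a constant factor is lost only $O(m)$ times, however many scales there are.

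Assume that $\delta(R,\rho)<\delta\le1/16$, and set
$$k=\Bigl\lfloor\frac1{4(1-\rho)}\Bigr\rfloor\ge1 .$$
Let $\sigma_r(I)$ be the number of symbols in $e_r(I)$. The word $r$ is *large* on $I$ if $\sigma_r(I)>k$. Define
$$V(I)=\prod_{r=1}^m\max\{1,\sigma_r(I)/k\},\qquad \tau(I)=\sum_{r=1}^m\psi(\sigma_r(I)),$$
where $\psi(\sigma)=(\sigma-1)/k$ for $\sigma\le k$, and $\psi(\sigma)=2$ for $\sigma>k$. We have $V\ge1$ and $\tau\ge0$, and neither increases when $I$ is replaced by a subinterval.

**Lemma:**

Every interval $I\subset U$ with $|I|>12\delta$ contains an interval $I'$ of positive length such that
$$V(I')/|I'|\le10\,V(I)/|I|,$$
and either $|I'|\le12\delta$ or $\tau(I')\le\tau(I)-1$.

**Proof:**

Let $\Lambda$ be the set of words large on $I$. Call an interval $H\subset I$ *rich* if $\tau(H)>\tau(I)-1$. By the definition of $\psi$, every word of $\Lambda$ is still large on a rich interval $H$, and
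$$\sum_{r\notin\Lambda}\bigl(\sigma_r(I)-\sigma_r(H)\bigr)<k .\tag{5.1}$$

*Separation by large words.* Let $H$ and $H'$ be rich intervals longer than $6\delta$, with $H$ on the left, at a distance $d\ge\max\{|H|,|H'|\}$. We show that a word of $\Lambda$ separates them.

Set $z_i=\max H+id/k$ for $0\le i\le k$. For $1\le i\le k$, consider
$$H_i=[\min H,\,z_{i-1}],\qquad H_i'=[z_i,\,\max H'].$$
Their distance is $d/k$. Since $d>6\delta$ and $1/k\ge4(1-\rho)=4\gamma/(1+\gamma)$, we have
$$\gamma(|H_i|+|H'_i|+6\delta)<\gamma(4d-d/k)\le d/k .$$
By corollary 1, some word $r_i$ separates $H_i$ and $H_i'$. It also separates $H$ and $H'$.

The symbol $e_{r_i}(z_i)$ does not occur in word $r_i$ on $H_i$, which contains $H$ and $z_1,\dots,z_{i-1}$. Thus the $k$ pairs $(r_i,e_{r_i}(z_i))$ are distinct, and they occur on $I$ but not on $H$. By (5.1), some $r_i$ belongs to $\Lambda$.

*Subdivision.* Start with $I$, which is rich. Bisect an interval whenever it is longer than $12\delta$ and both its halves are rich. This process ends with a division of $I$ into finitely many rich intervals longer than $6\delta$. Each of them has length at most $12\delta$ or has a half which is not rich.

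Select a longest interval $H$ of the division, discard all others at distance less than $|H|$ from it, and repeat with those that remain. The intervals discarded with $H$ lie in the interval of length $5|H|$ with the same center. The selected intervals therefore have total length at least $|I|/5$. The distance between any two of them is at least the larger of their lengths.

*Counting.* By the first part of the proof, the sets $\prod_{r\in\Lambda}e_r(H)$, for $H$ selected, are disjoint subsets of $\prod_{r\in\Lambda}e_r(I)$. (If $\Lambda$ is empty, that part shows that only one interval is selected.) Dividing their cardinalities by $k^{|\Lambda|}$ gives
$$\sum_{H\text{ selected}}V(H)\le V(I).$$
Some selected $H$ thus satisfies $V(H)/|H|\le5V(I)/|I|$. If $|H|\le12\delta$, take $I'=H$. Otherwise take a half of $H$ which is not rich. ∎

**Theorem 4:**

For all $m\ge1$, $q\ge2$ and $3/4\le\rho<1$, every representation satisfies
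$$\delta(R,\rho)\ge\frac1{360}\bigl(1+800\,q(1-\rho)\bigr)^{-m}.$$

**Proof:**

We may assume that $\delta(R,\rho)<1/16$. Take any $\delta$ with $\delta(R,\rho)<\delta\le1/16$. Starting with $U$, apply the lemma until an interval $I$ of length at most $12\delta$ is reached. Each application except possibly the last reduces $\tau$ by at least 1, so there are at most $\tau(U)+1$ of them. Hence
$$\frac1{12\delta}\le\frac{V(I)}{|I|}\le3\cdot10^{\tau(U)+1}\,V(U).$$

Consider the factor contributed to $10^{\tau(U)}V(U)$ by a word with $\sigma$ symbols on $U$. If $\sigma\le k$, it is $10^{(\sigma-1)/k}\le1+9\sigma/k$, by convexity. If $\sigma>k$, it is $100\sigma/k$. Since $\sigma\le q$ and $k\ge1/(8(1-\rho))$, the factor is at most $1+800q(1-\rho)$ in both cases. Therefore
$$1/\delta\le360\bigl(1+800\,q(1-\rho)\bigr)^m,$$
and we let $\delta$ decrease to $\delta(R,\rho)$. ∎

As $\log360<9$, this completes the proof of (2.1).

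## 6 - Sharper bounds for short words

### 6.1 - The cost of a given overshoot

**Theorem 5:**

Fix $0<\alpha\le1$. As $\eta\to0$, every representation with overshoot $(\alpha,\eta)$ on $U$ satisfies
$$m(q-1)\ge(1-o(1))\,\frac1\alpha\log\frac1\eta .$$

**Proof:**

Let $M=\lfloor1/(3\eta)\rfloor$, and let $z_p=1/3+p\eta$ for $0\le p\le M$. Let $T_r(p)$ count the indices $p'<p$ such that $e_r(z_p)$ is absent from $e_r(z_{p'}),\dots,e_r(z_{p-1})$. Set $T(p)=\max_rT_r(p)$. For fixed $r$ and $p'$, each symbol other than $e_r(z_{p'})$ has at most one first occurrence after $p'$. Consequently,
$$\sum_pT(p)\le m(q-1)M .\tag{6.1}$$

Consider a block of indices $p+1,\dots,p+\ell$, and let $T^*$ be the maximum of $T$ on it. Suppose that $T^*\le p$. Each symbol of the block then has a previous occurrence, in the same word, at most $T^*+1$ places earlier. Following these occurrences backwards out of the block gives
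$$E(z_{p+\ell})\in B([z_{p-T^*},\,z_p]).$$
The decoded value is at least $z_{p+\ell}-\eta$ and at most $z_p+\alpha T^*\eta+\eta$, so $\ell\le\alpha T^*+2$. In all cases, then, $T^*\ge\min\{p,(\ell-2)/\alpha\}$.

Fix $0<\varepsilon<1/2$, and let $G=\lfloor\varepsilon\alpha M\rfloor$. Every block with $p\ge\varepsilon M$ and $\ell\le G$ has $\alpha T^*\ge\ell-2$. We claim that on such a block
$$\alpha\sum T\ge(\ell+1)\log(\ell+1)-3\ell .\tag{6.2}$$
This holds for $\ell=0$. Otherwise, remove an index where $T$ is largest, leaving two blocks of lengths $\ell_1+\ell_2=\ell-1$. By induction and the convexity of $x\log x$, the left side of (6.2) is at least
$$(\ell-2)+(\ell+1)\bigl(\log(\ell+1)-1\bigr)-3(\ell-1),$$
which equals the right side.

For small $\eta$, disjoint blocks of length $G$ with $p\ge\varepsilon M$ cover at least $(1-2\varepsilon)M-1$ indices. From (6.1) and (6.2),
$$\alpha\,m(q-1)\ge(1-2\varepsilon-1/M)\bigl(\log(\varepsilon\alpha M)-3\bigr).$$
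Since $\varepsilon$ is arbitrary, the theorem follows. ∎

For $q=2$ and $\alpha=1/t$, asymptotically at least $t$ stored bits are thus needed for each bit of $\log(1/\eta)$. Theorem 3, with $\beta=2$, uses $t+1$.

### 6.2 - The precision per word

The convergence proof of [2] uses contraction only toward the fixed point (see also [6]). Let $P^*$ be defined like $P$, but over all operators from $[0,1]^n$ into itself, continuous or not, such that
$$\|F(x)-\xi\|\le\rho\|x-\xi\|\quad\text{for all }x\tag{6.3}$$
for some $\xi\in[0,1]^n$. This class contains $\mathcal F_\rho$, so $P^*\le P$. For $P^*$, the representation (4.1) attains the optimal leading constant as $\rho\to1$.

**Corollary 3:**

Fix $q$ and $\rho$, and let $g=\lceil(\lfloor2/\gamma\rfloor+2)/(q-1)\rceil$. As $m\to\infty$,
$$\frac1g-o(1)\le\frac{P^*}{m}\le\frac{(q-1)\gamma}2+o(1),\qquad \frac1g-o(1)\le\frac Pm\le(q-1)\gamma+o(1).$$
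For fixed $q$, both limiting bounds on $P^*/m$ are asymptotic to $(q-1)(1-\rho)/2$ as $\rho\to1$.

**Proof:**

Use the first statement of theorem 3 with $t=\lfloor2/\gamma\rfloor+1$, $\beta=2$ and $L=\lfloor m/g\rfloor-1$. Then $\alpha=1/t<\gamma/2$ and $\eta=u_L/2$. Under (6.3), if the errors are at most $h$ from step $j_p$ on, they are at most $\rho((1+2\alpha)h+\eta)$ from step $j_{p+1}$ on. The limiting error is at most $\eta/(\gamma-2\alpha)$, which gives both lower bounds. In particular, $P$ and $P^*$ tend to infinity with $m$.

The upper bound on $P$ follows from theorems 2 and 5. For $P^*$, it suffices by theorem 5 to show that an error less than $\delta\le1/16$ on the class (6.3) implies overshoot $(\gamma/2,\gamma\delta)$ on $U$.

Keep the notations $I$, $w$, $z^r$, $b$ and $c$ from the proof of theorem 2; inequality (3.3) still holds. Now set $h=|I|/2+\delta$, $a=b-h$ and $z^{m+1}=b$, so that every $z^l$ is within $h$ of $a$. Suppose that $D(w)>b+\gamma h$. Then both $D(w)$ and $c(7/8)$ exceed $a+h/\rho$, and so differ from $c(a)$.

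Define $\varphi$ on $[0,1]^{m+1}$ as follows. For $1\le l\le m+1$, its value is $z^l$ when the first $l$ arguments all equal $D(w)$, or all equal $c(7/8)$, and the others equal $c(a)$. Elsewhere its value is $a$. We have $|\varphi(y)-a|\le\rho|y_1-a|$, so the operator on two groups built from $\varphi$ satisfies (6.3) with $\xi=(a,\dots,a)$.

The three steps in the proof of theorem 2 again make each group run through $a,z^1,\dots,z^m,b$ forever. The error is at least $h\ge\delta$, a contradiction. Overshoot to the left is excluded by symmetry. ∎

## 7 - Extensions of the results

Version numbers and alternating buffers are not covered by definition 1, since they make the stored words depend on earlier writes. We show that, with a finite memory, they cannot change the order of the precision when $q(1-\rho)\le1$.

In a *finite-state representation*, each component has its own copy of one deterministic finite automaton. Each value written is an input to the automaton, and the words $e_1,\dots,e_m$ are functions of the resulting state. A reader applies $D$ as before. In defining the error, we now allow an iteration to start after any finite history of writes. This change does not affect theorem 1.

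The proof below adapts the argument of Wei [10], in which excluding a value eliminates a symbol.

**Theorem 6:**

For $3/4\le\rho<1$, and with arbitrary finite starting histories allowed, every finite-state representation satisfies
$$\log\frac1{\delta(R,\rho)}\le4m(q-1)(1-\rho)+4 .$$

**Proof:**

We may assume that $\delta(R,\rho)<\delta\le1/16$. For an interval $I$, an *$I$-class* is a minimal non-empty set of reachable states closed under inputs from $I$. Inputs from $I$ lead from any state of the class to any other. An $I$-class contains an $H$-class for every $H\subset I$. For a class $K$, write $B(K)=\prod_re_r(K)$.

If $z\in U$ and $K$ is a $\{z\}$-class, then
$$|D(w)-z|<\gamma\delta\quad\text{for all }w\in B(K).\tag{7.1}$$
Indeed, after a suitable history, repeated writes of $z$ cycle through $K$, and $w$ can be read at every step. The proof of (3.3) applies with $D(w)$ in place of $c(z)$.

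Next, if $[a,b]\subset U$, $b-a\ge2\delta$, and $K$ is an $[a,b]$-class, then
$$b-\gamma\delta<\max_{w\in B(K)}D(w)\le b+\gamma(b-a+\delta).\tag{7.2}$$
The first inequality follows from (7.1), applied to a $\{b\}$-class in $K$.

Suppose that some $w$ violates the second. Choose $w'\in B(K')$ for an $\{a\}$-class $K'\subset K$. Let $Z$ be a finite list of inputs from $[a,b]$, containing $a$ and $b$, which leads from some state of $K$ through all states of $K$ and back. Construct $\varphi$ as in theorem 2 from this list, with $D(w')$ in place of $c(a)$ and without $d'$. Choose a history which brings every component to that state and then through $Z$. Both $w$ and $w'$ can be read from any such run, so step 3 of that proof continues forever, with error at least $\delta$. This contradiction proves (7.2).

Now let $h_p=(1+2\gamma)^{-p}/3$, and choose nested classes $K_0\supset K_1\supset\cdots$ for the intervals $[1/3,\,1/3+h_p]$. If $h_{p+1}\ge2\delta$, then
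$$h_{p+1}+\gamma(h_{p+1}+\delta)\le h_p-\gamma\delta ,$$
so (7.2) shows that $B(K_{p+1})$ is a proper subset of $B(K_p)$. Some word has then lost a symbol, which can happen at most $m(q-1)$ times. Hence
$$1/\delta<6(1+2\gamma)^{m(q-1)+1}.$$
The theorem follows because $\log(1+2\gamma)\le4(1-\rho)\le1$ and $\log6<3$. ∎

## 8 - Concluding remarks

The restriction to one word of precision noted in [2] is a property of positional notation. Given a bound $\rho<1$ on the contraction and a fixed range for the components, the representation (4.1) reaches any prescribed accuracy without synchronization, using a number of words linear in the number of bits required. Theorem 4 shows how far this can be taken: when the stored words depend only on the value written, no representation gains more than a bounded number of bits per word over (4.1).

Three questions are left open. The constants in (2.1) are far apart, and even for short words a factor of 2 remains for the class $\mathcal F_\rho$. For writers with memory, theorem 6 gives the right order only when $q(1-\rho)$ is bounded, and we do not know whether the loss of $\log\frac1{1-\rho}$ bits per word persists for longer words. Finally, our bounds concern the worst schedule, and less redundancy may suffice when torn reads occur at random.
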